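# A SHARP MEMORY BOUND FOR STATIONARY SCHEMES FINDING A COMMON SOLUTION OF MONOTONE MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k\ge2$ mixed variational inequalities with a common solution. Their operators are monotone and Lipschitz continuous, and each can be evaluated only on its own constraint set. Suppose that a scheme with fixed coefficients evaluates each operator once per iteration and always converges to a state with zero primal–dual residual. We prove that it stores at least $k$ vectors, however many projections and proximal steps it makes. A new algorithm attains this bound, and its anchored version converges strongly in Hilbert spaces. For ordinary variational inequalities, $k$ is the exact number among such schemes with a uniform rate. Under inverse strong monotonicity, one vector is enough.

*Mathematics subject classification* (2020): 47H05, 47J20, 47J25, 65K15.

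*Keywords and phrases:* Common solution, variational inequality, variational inclusion, minimal lifting, lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Consider a closed convex set $C\subset H$, an operator $B:C\to H$, and a proper lower semicontinuous convex function $f$ with $\operatorname{dom}f\subset C$. The mixed variational inequality asks for a point $p$ with

$$0\in\partial f(p)+Bp. \tag{1.1}$$

If $f$ is the indicator function $\iota_C$, this is the ordinary variational inequality, with solution set $VI(B,C)$. More generally, $I(D,R)$ denotes the set of zeros of $D+R$, where $R$ is maximal monotone.

Common solutions of several variational inequalities were studied in [2]. Sun, Liu, Jin and Park [1] gave a Halpern-type algorithm for the problem

$$p\in Fix(S)\cap VI(B,C)\cap I(D,R),\qquad Ap\in\bigcap_{n\ge1}Fix(T_n)\cap VI(F,Q), \tag{1.2}$$

where $A$ is bounded and linear, and $S:C\to C$ and $T_n:Q\to Q$ are nonexpansive. In their setting, $B$ and $D$ are defined only on $C$, which contains the domain of $R$. Their algorithm evaluates each of $B,D,F$ once, projects onto $C$ twice, and carries a single vector to the next iteration. It requires all three operators to be inverse strongly monotone. We ask what it costs to drop this hypothesis.

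For one monotone Lipschitz operator there are two classical remedies. Korpelevich [3] and Tseng [4] evaluate the operator twice. Popov [5] and Malitsky and Tam [6] store a second vector. Applied to $k$ problems in a product space, the second remedy stores $2k$ vectors. One might hope that the problems could share their memory, especially when additional projections are allowed.

The study of memory bounds for splitting methods began with Ryu [7], who showed that a resolvent method for a sum of three monotone operators needs two vectors. For a sum of $n$ operators, each called once, the minimum is $n-1$ [8], and direct evaluations can lower it [9]. See [10]–[12] for later work. These results concern one sum, and we know of no published memory bound for common solutions.

In this article we study the problem

$$0\in\partial f_j(p)+B_jp,\qquad j=1,\dots,k. \tag{1.3}$$

Each triple $(C_j,f_j,B_j)$ is as in (1.1), and $B_j:C_j\to H$ is monotone and $L$-Lipschitz for a fixed $L>0$. For the convergent schemes of Definitions 2.1 and 2.2, we prove the following.

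- If $\ell\ge1$ of the operators are evaluated only once, the least number of stored vectors is exactly $\max\{\ell,2\}$ (Theorem 3.5 and Corollary 3.12). The lower bound allows any fixed number of projections and proximal steps.
- Consequently, the number of evaluations per iteration plus the number of stored vectors is at least $2k$. Equality is attained for every $2\le\ell\le k$. With inverse strong monotonicity, cyclic forward–backward steps achieve $k+1$.
- For $k\ge2$ ordinary variational inequalities, each evaluated once, the minimum is $k$ among schemes with a uniform rate (Corollary 3.13).

Our algorithm also solves (1.2) for monotone Lipschitz $B,D,F$, provided that $R$ is a subdifferential (Corollary 3.14).

The idea of changing the data while preserving a fixed point comes from [7], [8]. The view of an algorithm as a linear system with feedback is that of [17]. The main step here is to show that stored vectors are needed for two purposes, and that the two costs add up.

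## 2. Preliminaries

For the data of (1.3), put $J^j_\gamma=\operatorname{prox}_{\gamma f_j}$ if $\gamma>0$, and $J_0^j=P_{C_j}$. The $j$-th problem is *trivial* if $C_j=H$, $f_j=0$ and $B_j=0$.

DEFINITION 2.1. A *scheme with $d$ stored vectors* maps a state $z\in H^d$ to $Tz\in H^d$ through finitely many calls, made in a fixed order. There are two kinds of calls.

- A *backward call* $t$ has a fixed index $j(t)$ and parameter $\gamma_t\ge0$, and returns $x_t=J^{j(t)}_{\gamma_t}w_t$. It is *proximal* if $\gamma_t>0$.
- An *evaluation* applies $B_j$ to the result of a specified earlier backward call of index $j$.

Each $w_t$, and each component of $Tz$, is a fixed real linear combination of $z_1,\dots,z_d$ and the earlier results. Every index has at least one proximal call and one evaluation.

An evaluation at any point known to lie in $C_j$ takes this form after a redundant projection is inserted.

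DEFINITION 2.2. Let $v_j=B_jy_j$ be the first computed value of $B_j$. The *primal–dual residual* is

$$\operatorname{res}(z)=\|Tz-z\|+\max_{t,t'}\|x_t-x_{t'}\|+\max_t\|w_t-x_t+\gamma_tv_{j(t)}\|.$$

The scheme is *convergent* if the following holds for all solvable data in finite dimension and all $z^1,z^\dagger\in H^d$. There are $\alpha_n\in[0,1)$ and $\tau_n$, with $\alpha_n\to0$ and $\inf\tau_n>0$, such that

$$z^{n+1}=\alpha_nz^\dagger+(1-\alpha_n)\big(z^n+\tau_n(Tz^n-z^n)\big) \tag{2.1}$$

converges to a zero of $\operatorname{res}$.

REMARK 2.3. The residual vanishes exactly when $Tz=z$ and there is a solution $p$ with $w_t=p-\gamma_tB_{j(t)}p$ for all $t$. Thus we require convergence of the arguments of the backward calls as well as their results.

The numbers $\alpha_n,\tau_n$ may depend on the data. Hence (2.1) covers plain iteration, Halpern anchoring, and self-adaptive relaxation bounded away from zero. It does not cover varying coefficients inside $T$, such as the inner step size of [1]. Some restriction of this kind is necessary, since a method with a counter could spread Tseng's two evaluations over two iterations.

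We regard $\mathbb C^n$ as a real Hilbert space when speaking of monotonicity.

LEMMA 2.4. *For solvable data in finite dimension, a convergent scheme has these properties:*

*(a) $\operatorname{res}$ has a zero;*

*(b) every fixed point of $T$ is a zero of $\operatorname{res}$;*

*(c) if $H=\mathbb C^n$ and $T$ is complex linear, then $T-I$ has no nonzero purely imaginary eigenvalue.*

*Proof.* Part (a) is immediate. For (b), let $z^1=z^\dagger$ be the fixed point. For (c), take $z^\dagger=0$ and let $z^1$ be an eigenvector for such an eigenvalue $s$. Each step multiplies the norm by $(1-\alpha_n)(1+\tau_n^2|s|^2)^{1/2}$, so the sequence is unbounded. $\square$

LEMMA 2.5. *Let $y\ne0$ and $v$ be vectors in a real or complex Hilbert space with $\operatorname{Re}\langle v,y\rangle\ge0$. There is a monotone operator $M$, linear over the same field, with $My=v$ and $\|M\|\le2\|v\|/\|y\|$.*

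*Proof.* Normalize $\|y\|=1$ and write $v=\alpha y+w$ with $w\perp y$. Take $M=\alpha yy^*+wy^*-yw^*$. $\square$

LEMMA 2.6. *Let $B$ be monotone and Lipschitz on $C$. The solution set of (1.1) is closed and convex. It contains $p$ whenever $x_n\rightharpoonup p$, $r_n\in\partial f(x_n)+Bx_n$ and $r_n\to0$.*

*Proof.* This is Minty's argument. By monotonicity, (1.1) implies
$$f(y)-f(p)+\langle By,y-p\rangle\ge0\quad\text{for all }y\in\operatorname{dom}f.$$
The converse follows on replacing $y$ by $p+t(y-p)$ and letting $t\downarrow0$. These inequalities define a closed convex set. They hold for $x_n$ with right side $\langle r_n,y-x_n\rangle$, and pass to the weak limit. $\square$

LEMMA 2.7. ([15]) *Suppose that $0\le V_{n+1}\le(1-\beta_n)V_n+\beta_n\delta_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup\delta_n\le0$. Then $V_n\to0$.*

## 3. Main results

We begin with four lemmas for the lower bound.

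A *record* is a choice of a state and of the results of all calls. It determines the arguments $w_t$ and the new state $Tz$ linearly. It describes an actual iteration when each result is the correct response to its argument. Scalar records can be added, or used as the coordinates of a vector-valued record.

Call $z\in\mathbb R^d$ *idle* if the record with state $z$ and all results zero has $Tz=z$ and all $w_t=0$. An orthogonal change of variables makes a nonzero idle vector a coordinate direction. The corresponding stored vector affects neither the calls nor the other stored vectors. Deleting it does not increase the residual and preserves convergence.

In Lemmas 3.1–3.4, the scheme evaluates each $B_j$ exactly once, has no nonzero idle vector, and satisfies (a)–(c). A scalar record is *free* if $x_t=w_t$ for all $t$, the values $v_j$ being arbitrary. For free records we can write
$$Tz-z=Uz+\sum_jv_jq_j,\qquad U\in\mathbb R^{d\times d},\quad q_j\in\mathbb R^d.$$

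LEMMA 3.1. *(i) There are $z^\circ\in\mathbb R^d$ and $Z\in\mathbb R^{d\times k}$ such that, for all $p$ and $v$, the record with state $pz^\circ+Zv$, backward results $p$ and values $v_j$ satisfies $Tz=z$ and $w_t=p-\gamma_tv_{j(t)}$.*

*(ii) We have $\ker U=\mathbb Rz^\circ$. If $\phi$ is a linear functional with kernel $\operatorname{ran}U$, then $\lambda_j:=\phi(q_j)\ne0$ for every $j$.*

*(iii) $d\ge2$.*

*Proof.* In each example below, the unspecified data are trivial.

(i) Apply (a) to $B_1x=L(x-1)$ on $\mathbb R$ to obtain $z^\circ$. Apply it to $C_j=[0,\infty)$, $f_j=\iota_{C_j}$, $B_j\equiv1$ to obtain the column $Z_j$. Then take linear combinations of these records.

(ii) For $B_j=LI$ we have $T-I=U+Lq_j\chi_j$, where $\chi_j(z)=y_j$ is a linear functional. The only solution is $0$, so every fixed point is idle by (b). Hence $U+Lq_j\chi_j$ is invertible. On the other hand, $Uz^\circ=0$, and $z^\circ\ne0$ because its first argument equals $1$. Thus $U$ has rank $d-1$ and $q_j\notin\operatorname{ran}U$.

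(iii) If $d=1$, then $U=0$. Taking $B_1=iLI$ on $\mathbb C$ gives the eigenvalue $iL\chi_1(q_1)\ne0$, contrary to (c). $\square$

Let $E$ be the set of indices $j$ for which $B_j$ is evaluated before every proximal call of index $j$. The first cost arises for $l\notin E$, where a proximal call needs $v_l$ before it has been computed.

LEMMA 3.2. *The columns $Z_l$, $l\notin E$, are linearly independent.*

*Proof.* Suppose that $Zv=0$, where $v\ne0$ vanishes on $E$. In the record of Lemma 3.1(i) with $p=0$, take the first proximal call $t$ with $v_{j(t)}\ne0$. The state and all earlier results vanish, so $w_t=0$. This contradicts $w_t=-\gamma_tv_{j(t)}$. $\square$

The second cost arises for $j\in E$, where the evaluation point must agree with a proximal point computed later. Let $b\in\mathbb R^k$ vanish outside $E$. A scalar record is *pinned at $b$* if its backward results are correct for

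$$f_j=\iota_{\{b_j\}},\qquad C_j=\mathbb R\ \ (j\in E),\qquad C_j=\{0\}\ \ (j\notin E). \tag{3.1}$$

The values $v_j$ are again arbitrary. Such a record is a linear function of $(z,b,v)$.

LEMMA 3.3. *There is $Y\in\mathbb R^{E\times d}$ of rank $|E|$ such that every pinned record satisfies*

$$(y_j-b_j)_{j\in E}=Y(Tz-z). \tag{3.2}$$

*Proof.* Suppose that a pinned record has $Tz=z$ and $y_m\ne b_m$ for some $m\in E$. We will make it the second coordinate of a fixed point for solvable data in $\mathbb R^2$.

Choose $\Lambda\ge|w_t-b_{j(t)}|/\gamma_t$ for all proximal calls. Let $\nu_j=0$ for $j\ne m$, and put
$$a_j=\begin{cases}1+\Lambda|b_j|-\nu_jb_j,&j\in E,\\0,&j\notin E,\end{cases}\qquad a_j'=1-y_j(v_j-\nu_j).$$
The coefficient of $\nu_m$ in $\sum_j\lambda_j(a_j+a_j')$ is $\lambda_m(y_m-b_m)\ne0$. Choose $\nu_m$ so that this sum vanishes. By Lemma 3.1(ii), there is then a free record with values $a+a'$ and $Tz=z$.

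Divide this free record by a large number $\rho$, and add the record of Lemma 3.1(i) with $p=\rho$ and values $-a/\rho$. The sum has a fixed state, values $a'/\rho$, and
$$x_t=\rho+O(1/\rho),\qquad w_t-x_t=\gamma_ta_{j(t)}/\rho.$$
Use it as the first coordinate.

For $j\notin E$, take $C_j=\mathbb R\times\{0\}$ and $f_j=\iota_{C_j}$. For $j\in E$, take $C_j=\mathbb R^2$ and
$$f_j(\xi_1,\xi_2)=\max\big\{a_j\xi_1/\rho+\Lambda|\xi_2-b_j|,\ \ \Lambda|b_j|-\nu_j\xi_2\big\}.$$
At the results of the proximal calls, the two expressions equal $a_j+O(\rho^{-2})$ and $a_j-1$. The first is therefore active for large $\rho$. By the choice of $\Lambda$, all backward results are correct. At the origin both expressions are active, so $(0,-\nu_j)\in\partial f_j(0)$. This inclusion also holds for $j\notin E$.

The evaluation point for $B_j$ is $(\rho+O(1/\rho),y_j)$. Its inner product with $(a_j'/\rho,v_j-\nu_j)$ is $1+O(\rho^{-2})$. Lemma 2.5 gives a monotone linear map $M_j$ of norm $O(1/\rho)$ that sends the first vector to the second. Put $B_jx=(0,\nu_j)+M_jx$.

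For large $\rho$ these data are admissible, the origin is a common solution, and our record is an actual iteration with a fixed state. But two of its backward results have second coordinates $y_m\ne b_m$. This contradicts (b).

Thus the linear map $(z,b,v)\mapsto(y_j-b_j)_{j\in E}$ vanishes on the kernel of $(z,b,v)\mapsto Tz-z$, which gives (3.2).

For $j,m\in E$, the point $y_j$ can depend on $b_m$ only if $B_m$ is evaluated strictly before $B_j$. Hence, for $z=0$ and $v=0$, the left side of (3.2) is a triangular function of $(b_j)_{j\in E}$ with diagonal entries $-1$. It is onto, so $Y$ has rank $|E|$. $\square$

The next lemma shows that the two costs add up.

LEMMA 3.4. *$YZ_l=0$ for every $l\notin E$.*

*Proof.* Suppose that $\pi=(YZ_l)_j\ne0$ for some $j\in E$. Define the real number $\beta$ by
$$\beta\pi=1+\sum_{m\ne j}\lambda_m/\lambda_j,$$
and fix $\rho>2(1+|\beta|)/L$. For $s=i\varepsilon$ with $\varepsilon\downarrow0$, we construct two complex records with $Tz-z=sz$.

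*A pinned record.* For $b=0$, Lemma 3.1(i) gives $Tz-z=U'(z-Zv)$ for some real matrix $U'$. Apply (b) to the data (3.1) with $b=0$ and all $B_m=0$. It shows that every vector in $\ker U'$ is idle, so $U'$ is invertible. Take
$$v=e_j-i\beta e_l,\qquad z=(U'-sI)^{-1}U'Zv=Zv+O(\varepsilon).$$
Then $Tz-z=sz$, and (3.2) gives $y_j=s(Yz)_j$. Therefore

$$\operatorname{Re}(\bar v_jy_j)=\varepsilon\beta\pi+O(\varepsilon^2),\qquad \bar v_my_m=0\quad(m\ne j). \tag{3.3}$$

For $m=l$ we have used $y_l=0$, which holds because $C_l=\{0\}$.

*A free record.* Put $v_m'=\varepsilon/\rho$ for $m\ne j$. We seek $v_j'$ and $z'=\rho z^\circ+\hat z$, with $\hat z\perp z^\circ$, such that
$$Uz'+\sum_mv_m'q_m=sz'.$$
By Lemma 3.1(ii), the map $(\hat z,v_j')\mapsto U\hat z+v_j'q_j$ is bijective. Hence, for small $\varepsilon$, there is a solution with $\hat z$ and $v_j'$ of order $O(\varepsilon)$. Its evaluation points are $y_m'=\rho+O(\varepsilon)$. Applying $\phi$ gives
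$$\lambda_jv_j'=i\varepsilon\rho\,\phi(z^\circ)-\frac\varepsilon\rho\sum_{m\ne j}\lambda_m+O(\varepsilon^2).$$
Together with (3.3) and the choice of $\beta$, this yields
$$\operatorname{Re}\big\langle(v_m',v_m),(y_m',y_m)\big\rangle=\varepsilon+O(\varepsilon^2)\qquad\text{for every }m.$$

For small $\varepsilon$, Lemma 2.5 gives monotone complex linear maps $B_m$ on $\mathbb C^2$ with $B_m(y_m',y_m)=(v_m',v_m)$ and $\|B_m\|\le L$. Let every $f_m$ be the indicator of $\mathbb C\times\{0\}$. Take $C_m=\mathbb C^2$ for $m\in E$, and $C_m=\mathbb C\times\{0\}$ otherwise.

The origin is a common solution, and $T$ is complex linear. The two records together give a nonzero eigenvector of $T-I$ with eigenvalue $i\varepsilon$. This contradicts (c). $\square$

THEOREM 3.5. *A convergent scheme for (1.3) that evaluates $\ell\ge1$ of the operators only once stores at least $\max\{\ell,2\}$ vectors.*

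*Proof.* Make the other problems trivial, so that their calls become linear operations. Then delete idle vectors until none remain. We obtain a convergent scheme for $\ell$ problems, with no more stored vectors than before, to which Lemmas 3.1–3.4 apply. Hence $d\ge2$ and
$$d=\operatorname{rank}Y+\dim\ker Y\ge|E|+(\ell-|E|)=\ell.\qquad\square$$

REMARK 3.6. The proof uses only affine operators in spaces of real dimension at most four. It uses the freedom to choose the sets $C_j$ separately. The lower bound also applies to schemes for general maximal monotone operators in place of $\partial f_j$, but we claim attainment only for subdifferentials.

We now turn to attainment, allowing a split structure. We make the following assumptions.

(H1): $k\ge2$, and $H_1=H_2=H,H_3,\dots,H_k$ are Hilbert spaces with product $\mathbf H$. The maps $A_j:H\to H_j$ are bounded and linear, with $A_1=A_2=I$.

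(H2): $(C_j,f_j,B_j)$ are data in $H_j$ as in (1.3), and $0<\gamma L\le\eta$.

(H3): $N:H\to H$ is demiclosed at zero. For all $x,x'\in H$ and every zero $p$ of $N$,
$$\langle Nx,x-p\rangle\ge\|Nx\|^2,\qquad \langle Nx-Nx',x-x'\rangle\ge\|Nx-Nx'\|^2-\eta\|x-x'\|^2.$$

(H4): $\Omega=\{p:Np=0\text{ and }0\in(\partial f_j+B_j)(A_jp)\text{ for all }j\}$ is nonempty.

Problem (1.3) is the case $N=0$, $A_j=I$. The set $\Omega$ is closed and convex, by Lemma 2.6 and because $I-N$ is quasinonexpansive.

On $\mathbf H$, let $Kx=(x_1,x_2-A_2x_1,\dots,x_k-A_kx_1)$. This operator is invertible. Fix $0<c\le\|K\|^{-2}$ and put
$$Gx=cK^*(Nx_1,\,x_2-A_2x_1,\dots,x_k-A_kx_1).$$
Then $(Gx)_j=c(x_j-A_jx_1)$ for $j\ge2$. Since $c\|K\|^2\le1$ and $c\le1$, the map $G$ inherits both inequalities in (H3). In particular, it is $2$-Lipschitz if $\eta\le1$.

ALGORITHM 3.7. Choose $z^1\in\mathbf H$, $x^\dagger\in H$, $\theta>0$ and $\alpha_n\in[0,1)$. Given $z=z^n$, compute, in the order $j=1,\dots,k$,

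$$w_j=\begin{cases}z_2-\gamma B_1x_1,&j=2,\\ z_j,&j\ne2,\end{cases}\qquad x_j=\operatorname{prox}_{\gamma f_j}w_j,\qquad b_j=\gamma B_jx_j. \tag{3.4}$$

With $u=w-x$, $g=u+b+Gx$ and $a=\alpha_n(x_1-x^\dagger)$, set

$$z^{n+1}=z-\theta g-(a,0,\dots,0). \tag{3.5}$$

REMARK 3.8. Without the anchor and the term $-\gamma B_1x_1$ in $w_2$, this is the explicit iteration for Robinson's normal map [13]. That iteration can diverge when all $B_j$ are the same skew operator. The single extra term stabilizes all $k$ problems and needs no additional memory.

For $p\in\Omega$, put
$$x_j^*=A_jp,\qquad b_j^*=\gamma B_jx_j^*,\qquad u^*=-b^*,\qquad z^*(p)=x^*+u^*+(0,b_1^*,0,\dots,0).$$
Let $\sigma_n^2=\|g\|^2+\|Gx\|^2$ at iteration $n$.

PROPOSITION 3.9. *There are $\varepsilon_0,\kappa>0$, depending only on $c$, with the following property. Assume (H1)–(H4) and $\theta,\eta\le\varepsilon_0$. For each $p\in\Omega$ there are numbers $V_n$ such that*

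$$\kappa^{-1}\|z^n-z^*(p)\|^2\le V_n\le\kappa\min\big\{\|z^n-z^*(p)\|^2,\ \|x_1^n-p\|^2+\sigma_n^2\big\}, \tag{3.6}$$

$$V_{n+1}\le V_n-\frac\theta\kappa\sigma_n^2-\langle a^n,x_1^n-p\rangle+\frac\kappa\theta\|a^n\|^2. \tag{3.7}$$

*Proof.* A superscript $+$ denotes the next iteration, $\Delta$ an increment, and a tilde the difference from the starred value. All implied constants depend only on $c$. We start with $\varepsilon_0\le1/12$ and decrease it when necessary. Put
$$r=u_1+b_1,\qquad m^2=\|r\|^2+\|Gx\|^2,\qquad s^2=\|\Delta u\|^2+\|\Delta(Gx)\|^2.$$

*Step 1: increments.* We have $\langle\Delta u,\Delta x\rangle\ge0$ and $\|\Delta b\|\le\eta\|\Delta x\|$. Since $z=w+(0,b_1,0,\dots,0)$, it follows that

$$\|\Delta x\|^2+\|\Delta u\|^2\le\|\Delta w\|^2\le4\|\Delta z\|^2. \tag{3.8}$$

Also,

$$\Delta x_1=-\theta\big(r+(Gx)_1\big)-a-\Delta u_1, \tag{3.9}$$

and $\Delta x_j=A_j\Delta x_1+\Delta(Gx)_j/c$ for $j\ge2$. As $\sum_j\|A_j\xi\|^2\le\|\xi\|^2/c$, we obtain

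$$\|\Delta z\|=O(\theta m+s+\|a\|). \tag{3.10}$$

*Step 2: the change of $g$.* Monotonicity and the second inequality of (H3) for $G$ give
$$\langle\Delta x+\Delta u,\Delta u+\Delta(Gx)\rangle\ge\tfrac12s^2-\eta\|\Delta x\|^2.$$
Including the terms with $\Delta b$, and using (3.8), we get
$$\langle\Delta z,\Delta g\rangle\ge\tfrac12s^2-O(\eta\|\Delta z\|^2).$$
By (3.5),
$$\theta\Delta\|g\|^2=-2\langle\Delta z,\Delta g\rangle-2\langle a,\Delta g_1\rangle+\theta\|\Delta g\|^2
\le-2\langle\Delta z,\Delta g\rangle+12\|a\|^2+\tfrac16\|\Delta g\|^2.$$
Now $\|\Delta g\|^2\le3s^2+3\|\Delta b\|^2$. Hence (3.10) gives, for small $\eta$,

$$\theta\Delta\|g\|^2\le-\tfrac14s^2+O(\eta\theta^2m^2+\|a\|^2). \tag{3.11}$$

*Step 3: distance to a solution.* Put $h_j=\gamma f_j(x_j)-\gamma f_j(x_j^*)-\langle u_j^*,\tilde x_j\rangle$. Since $u_j\in\gamma\partial f_j(x_j)$,
$$0\le h_j\le\langle\tilde u_j,\tilde x_j\rangle,\qquad \langle\tilde u_j,\Delta x_j\rangle\le\Delta h_j\le\langle\tilde u_j^+,\Delta x_j\rangle.$$
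Define
$$\Phi=\tfrac12\|\tilde x\|^2+\langle\tilde u,\tilde x\rangle-\sum_jh_j,\qquad \Psi=\langle\tilde b_1,\tilde x_1\rangle+h_1.$$
The function $\Phi$ is the potential of dual averaging [14]. We have $\Phi\ge\frac12\|\tilde x\|^2$ and $\Psi\ge0$, and the bounds on $\Delta h_j$ give
$$\Delta\Phi\le\langle\tilde x,\Delta w\rangle+\tfrac12\|\Delta w\|^2,\qquad \Delta\Psi\le\langle\tilde x_1,\Delta b_1\rangle+\langle r^+,\Delta x_1\rangle.$$
Add these inequalities and use $x_1^*=x_2^*$:
$$\Delta(\Phi+\Psi)\le-\theta\langle g,\tilde x\rangle-\langle a,\tilde x_1\rangle+\langle x_1-x_2,\Delta b_1\rangle+\langle r,\Delta x_1\rangle+O(\|\Delta z\|^2).$$
Here $\langle g,\tilde x\rangle\ge\|Gx\|^2$ and $\|x_1-x_2\|\le m/c$. Substituting (3.9), we find
$$\Delta(\Phi+\Psi)\le-\tfrac\theta2m^2-\langle a,\tilde x_1\rangle+O\big(m(\eta\|\Delta z\|+s+\|a\|)+\|\Delta z\|^2\big).$$
By (3.10) and Young's inequality, there is $\kappa_1=\kappa_1(c)\ge1$ such that, for small $\theta$ and $\eta$,

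$$\Delta(\Phi+\Psi)\le-\tfrac\theta4m^2-\langle a,\tilde x_1\rangle+\frac{\kappa_1}\theta(s^2+\|a\|^2). \tag{3.12}$$

*Step 4: conclusion.* Let $V=\Phi+\Psi+8\kappa_1\|g\|^2$. For small $\eta$, (3.11) and (3.12) give
$$\Delta V\le-\tfrac\theta8m^2-s^2/\theta-\langle a,\tilde x_1\rangle+O(\|a\|^2/\theta).$$
By (3.5) and (3.10), $\theta\sigma_n=O(\theta m+s+\|a\|)$. This proves (3.7).

Inequality (3.8) also holds with tildes in place of increments, so $V=O(\|\tilde z\|^2)$. Conversely, $\tilde u=g-\tilde b-Gx$ gives
$$\|\tilde z\|^2=O(\|\tilde x\|^2+\|g\|^2)=O(V).$$
Together with $\|\tilde x\|=O(\|\tilde x_1\|+\|Gx\|)$, these estimates prove (3.6). $\square$

THEOREM 3.10. *Assume (H1)–(H4), $\theta,\eta\le\varepsilon_0$ and $\alpha_n\equiv0$. For every $p\in\Omega$,*
$$\sum_n\sigma_n^2\le\frac{\kappa^2}{\theta}\|z^1-z^*(p)\|^2.$$
*If $\mathbf H$ is finite-dimensional, then $z^n\to z^*(\bar p)$ for some $\bar p\in\Omega$.*

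*Proof.* Summing (3.7) gives the estimate and the boundedness of $z^n$. In finite dimension, a cluster point has $g=0$ and $Gx=0$ by continuity. It therefore equals $z^*(\bar p)$ for some $\bar p\in\Omega$. The sequence $V_n$ belonging to $\bar p$ is nonincreasing and has a subsequence tending to zero. Now use (3.6). $\square$

THEOREM 3.11. *Assume (H1)–(H4) and $\theta,\eta\le\varepsilon_0$. If $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_1^n$ converges strongly to $P_\Omega x^\dagger$.*

*Proof.* Take $p=P_\Omega x^\dagger$. By (3.6) and (3.7), there are $\mu\in(0,1)$ and $\kappa'>0$ such that, for large $n$,
$$V_{n+1}\le(1-\mu\alpha_n)V_n+\alpha_n\delta_n,\qquad
\delta_n=\langle x^\dagger-p,x_1^n-p\rangle+\kappa'\alpha_n-\frac{\mu\sigma_n^2}{\alpha_n}.$$
Since $\delta_n\le\mu V_n/2+O(1)$, the sequence $V_n$ is bounded.

We finish with the subsequence argument used in [1]. Suppose that $\delta_n\ge\delta>0$ along a subsequence. Then $\sigma_n\to0$ along it, and we may assume $x_1^n\rightharpoonup\hat x$. Since $K$ is invertible, we have along this subsequence
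$$Nx_1^n\to0,\qquad x_j^n-A_jx_1^n\to0,\qquad u^n+b^n\to0.$$
Lemma 2.6 and (H3) give $\hat x\in\Omega$. Hence $\delta\le\langle x^\dagger-p,\hat x-p\rangle\le0$, a contradiction. Thus $\limsup\delta_n\le0$, and Lemma 2.7 gives $V_n\to0$. $\square$

COROLLARY 3.12. *Let $1\le\ell\le k$. Among convergent schemes for (1.3) that evaluate exactly $\ell$ operators once, the least number of stored vectors is $\max\{\ell,2\}$. It is attained with two evaluations of each remaining operator.*

*Proof.* The lower bound is Theorem 3.5. For attainment, apply Algorithm 3.7 with $\alpha_n\equiv0$ to the $\ell$ problems, adding a trivial one if $\ell=1$. If $\ell=k$, take $N=0$. Otherwise, form Tseng's residual [4] for each remaining index:
$$\bar x_j=P_{C_j}x,\qquad x_j'=\operatorname{prox}_{\gamma f_j}(x-\gamma B_j\bar x_j),\qquad N_jx=x-x_j'-\gamma(B_j\bar x_j-B_jx_j').$$
Let $N=\sum_jN_j/(2(k-\ell))$.

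We have $N_jx\in\gamma(\partial f_j+B_j)x_j'$ and $\|N_jx-(x-x_j')\|\le\gamma L\|x-x_j'\|$. Hence every solution $p$ of the $j$-th problem satisfies
$$2\langle N_jx,x-p\rangle\ge2\langle N_jx,x-x_j'\rangle\ge\|N_jx\|^2+(1-\gamma^2L^2)\|x-x_j'\|^2.$$
For $\gamma L<1$, the zeros of $N$ are therefore the common solutions of the remaining problems, and the first inequality of (H3) holds.

Moreover,
$$N_jx=(I-\operatorname{prox}_{\gamma f_j})(x-\gamma B_j\bar x_j)+\gamma B_jx_j'.$$
Firm nonexpansiveness of $I-\operatorname{prox}_{\gamma f_j}$ gives the second inequality of (H3) with $\eta=O(\gamma L)$. In finite dimension, demiclosedness follows from continuity. For small $\gamma$, Theorem 3.10 applies, and its limit has zero residual. $\square$

Finally, we restrict the data to ordinary variational inequalities, $f_j=\iota_{C_j}$. Every backward call is then a projection. Say that a scheme has a *uniform rate* if, for all $r,\varepsilon>0$, there is $n_0$ such that
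$$\operatorname{res}(z^*)=0,\quad\|z-z^*\|\le r\quad\Longrightarrow\quad\min_{n\le n_0}\operatorname{res}(T^nz)\le\varepsilon$$
for all such data in finite dimension.

COROLLARY 3.13. *Let $k\ge2$. Consider schemes that evaluate each operator once, are convergent for ordinary variational inequalities, and have a uniform rate for them. The least number of stored vectors is $k$.*

*Proof.* Algorithm 3.7 with $N=0$, $A_j=I$ and $\alpha_n\equiv0$ satisfies $\operatorname{res}(z^n)=O(\sigma_n)$. By Theorem 3.10, it is such a scheme.

For the lower bound, note that Lemmas 3.1–3.4 used (a) only for ordinary variational inequalities. They used (b) and (c) only for data in which each problem has one of two forms:

- $f_j=\iota_{C_j}$;
- $C_j=H$, and $f_j$ is a finite polyhedral function or the indicator of a subspace.

It suffices to prove $\inf_n\operatorname{res}(T^nz)=0$ for all $z$ and all solvable data of this kind. Indeed, this property survives the deletion of idle vectors and implies (b) and (c).

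Fix a solution $p$. Lemma 3.1(i), which uses only (a), gives a state $z^*$ of zero residual that depends only on $p$ and the values $B_jp$. Given $\varepsilon$, choose $n_0$ for some $r\ge\|z-z^*\|$.

In the second form, replace the indicator of a subspace by a large multiple of the distance to it. This changes neither the first $n_0+1$ iterations nor the fact that $p$ is a solution. We may thus assume $f_j=\psi_j+\iota_{C_j}$, where $\psi_j$ is convex and Lipschitz and $\psi_j(p)=0$.

For $M>0$, consider the ordinary variational inequalities in $H\times\mathbb R^k$ given by
$$\hat C_j=\{(x,h):x\in C_j,\ Mh_j\ge\psi_j(x)\},\qquad\hat B_j(x,h)=(B_jx,Me_j).$$
They have the common solution $(p,0)$. Lemma 3.1(i) gives a corresponding state $(z^*,M\zeta)$ of zero residual. Start at $(z,M\zeta)$, whose distance from it is at most $r$.

We claim that, as $M\to\infty$,

$$w^M\to w,\quad h^M+\gamma Me_j\to0\quad\Longrightarrow\quad P_{\hat C_j}(w^M,h^M)\to(J^j_\gamma w,0) \tag{3.13}$$

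for each $\gamma\ge0$. Write $(x,h)$ for this projection. It stays bounded, because $(p-\gamma B_jp,-\gamma Me_j)$ projects to $(p,0)$. The optimality conditions give $\mu\ge0$ with
$$x=J^j_\mu w^M,\qquad h=h^M+\mu Me_j,\qquad h_j=\max\{h_j^M,\psi_j(x)/M\}.$$
Thus $h\to0$ and $\mu\to\gamma$. Since $\psi_j$ is Lipschitz, $J^j_\mu w$ is continuous in $(\mu,w)\in[0,\infty)\times H$. This proves (3.13).

Apply (3.13) inductively to the calls in the first $n_0+1$ iterations. Their $H$-components converge to those of the original iterations. Their $\mathbb R^k$-components differ by $o(1)$ from those at $(z^*,M\zeta)$. The residuals therefore converge to $\operatorname{res}(T^nz)$, and so $\min_{n\le n_0}\operatorname{res}(T^nz)\le\varepsilon$. $\square$

COROLLARY 3.14. *Suppose that (1.2) is solvable, that $R=\partial f$ with $\operatorname{dom}f\subset C$, and that $B,D,F$ are monotone and $L$-Lipschitz on $C,C,Q$, respectively. Let $W$ be the limit $W$-mapping of $\{T_n\}$, with positive weights bounded away from $1$. Apply Algorithm 3.7 to the three triples $(C,\iota_C,B)$, $(C,f,D)$ and $(Q,\iota_Q,F)$, with $A_3=A$ and*
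$$N=\frac{(I-SP_C)+A^*(I-WP_Q)A}{2(1+\|A\|^2)}.$$
*If $\theta,\gamma L\le\varepsilon_0$ and $\alpha_n$ is as in Theorem 3.11, then $x_1^n$ converges strongly to the solution of (1.2) nearest to $x^\dagger$.*

*Proof.* By [16], $W$ is nonexpansive and $Fix(W)=\bigcap_nFix(T_n)$. The maps $I-SP_C$ and $I-WP_Q$ are $\frac12$-inverse strongly monotone. Hence $N$ is firmly nonexpansive and satisfies (H3). Pairing $Nx$ with $x-p$, for a solution $p$, shows that $Nx=0$ exactly when $x\in Fix(S)$ and $Ax\in Fix(W)$. Apply Theorem 3.11. $\square$

Unlike the algorithm of [1], this application uses $\|A\|$ and the limit mapping $W$.

## REFERENCES

[1] W. SUN, Y. LIU, Y. JIN, C. PARK, *A new algorithm for finding a common solution of a split variational inequality problem, the fixed point problems and the variational inclusion problems*, J. Math. Inequal. 15 (2021), 1677–1693.

[2] Y. CENSOR, A. GIBALI, S. REICH, S. SABACH, *Common solutions to variational inequalities*, Set-Valued Var. Anal. 20 (2012), 229–247.

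[3] G. M. KORPELEVICH, *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody 12 (1976), 747–756.

[4] P. TSENG, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. 38 (2000), 431–446.

[5] L. D. POPOV, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes 28 (1980), 845–848.

[6] Y. MALITSKY, M. K. TAM, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. 30 (2020), 1451–1472.

[7] E. K. RYU, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. 182 (2020), 233–273.

[8] Y. MALITSKY, M. K. TAM, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program. 201 (2023), 231–262.

[9] M. MORIN, S. BANERT, P. GISELSSON, *Frugal splitting operators: representation, minimal lifting, and convergence*, arXiv:2206.11177.

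[10] F. J. ARAGÓN-ARTACHO, R. I. BOŢ, D. TORREGROSA-BELÉN, *A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting*, arXiv:2202.09665.

[11] A. ÅKERMAN, E. CHENCHENE, P. GISELSSON, E. NALDI, *Splitting the forward-backward algorithm: a full characterization*, arXiv:2504.10999.

[12] F. XUE, H. ZHANG, *A frugal primal-dual splitting with minimal lifting over arbitrary rooted trees*, arXiv:2607.18932.

[13] S. M. ROBINSON, *Normal maps induced by linear transformations*, Math. Oper. Res. 17 (1992), 691–714.

[14] Y. NESTEROV, *Primal-dual subgradient methods for convex problems*, Math. Program. 120 (2009), 221–259.

[15] H. K. XU, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002), 240–256.

[16] K. SHIMOJI, W. TAKAHASHI, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math. 5 (2001), 387–404.

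[17] L. LESSARD, B. RECHT, A. PACKARD, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016), 57–95.
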